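# The Complexity of Reduction Partitions in ID-Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ID-logic, a simultaneous definition may be replaced by the conjunction of its modules if the modules are total and a well-founded dependency order on atoms keeps them apart. This is the Modularity theorem of Denecker and Ternovska. We determine how hard it is to supply such an order in the structure of the natural numbers.

The existence of the order is complete for $\Sigma^\mu_3$, the third level of the fixpoint alternation hierarchy of arithmetic, although well-founded models lie at the second level. Hardness holds on a family of positive three-rule definitions for which the hypothesis of the theorem is also necessary. Hence every sufficient condition for modularity in the natural numbers that is at least as general as this hypothesis is $\Sigma^\mu_3$-hard. We also find the exact supremum of the ordinal heights that the orders need. In particular, there is a positive definition to which the theorem applies, but only through orders that no finite sequence of well-founded model constructions can produce. If bodies are Boolean combinations of existential formulas, the problem is only $\Pi^1_1$-complete.

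## 1. Introduction

An inductive definition usually comes with an order along which the induction proceeds, and the order is usually simpler than the relation being defined. Truth in arithmetic is not arithmetical, but the subformula order is recursive. In logic programming, such orders appear as local stratifications [Przymusinski 1988]. Cholak and Blair [1994] proved that recognising locally stratified programs is $\Pi^1_1$-complete. Blair, Marek and Schlipf [1995] proved that these programs define exactly the hyperarithmetical sets.

ID-logic [Denecker and Ternovska 2005] has definitions with arbitrary first-order bodies, read under the well-founded semantics. Its dependency orders are semantic: the atoms below a given atom must suffice to determine the value of its body. A partition of a definition into modules is a *reduction partition* if some well-founded order of this kind has no cycle that meets two modules. The Modularity theorem says that a reduction partition into total modules preserves the meaning of the definition.

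Vennekens, Gilis and Denecker [2006] developed splitting along a given well-founded order for general lattice operators. Denecker, Bogaerts and Vennekens [2017] showed that the set defined along an induction order does not depend on that order. Leitgeb [2005] introduced a closely related notion of semantic dependence for theories of truth, and defined groundedness by a single least fixpoint. To our knowledge, the complexity of reduction partitions has not been determined. The nearest result is that of Cholak and Blair.

This paper makes the following contributions, all for definitions over the natural numbers.

- We prove that being a reduction partition is $\Sigma^\mu_3$-complete. This is two levels of fixpoint alternation above local stratification, and one level above the well-founded semantics.
- We construct a $\Sigma^\mu_3$-hard family on which the Modularity theorem has a converse.
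- We show that a witnessing order, if there is one, can be chosen $\Delta^\mu_3$. The heights needed have the same supremum as the order types of $\Delta^\mu_3$ well-orders.
- We locate the syntactic threshold. Boolean combinations of existential bodies give a $\Pi^1_1$-complete problem and recursive heights. One $\forall\exists$ body gives the full complexity.

These results limit improvements of the Modularity theorem in two ways. Its hypothesis cannot be relaxed to one of lower complexity, because every sound relaxation agrees with it on our hard family. Nor can one require that the order be constructed by definitions of the logic without losing instances of the theorem.

Section 2 explains informally where the complexity comes from, and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats heights, and Section 7 treats simpler bodies.

## 2. Dependence and Its Orders

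### 2.1 Dependence without a Least Relation

Denecker and Ternovska observed that a body may have no least set of atoms on which it depends. The next example shows how this affects modularity.

**Example 2.1.** Over $(\mathbb N,0,s,<)$, let
$$\Delta_1:=\{\forall x\,(P(x)\leftarrow \forall m\,\exists y\,(m<y\wedge Q(y)))\}.$$
Every cofinite set of $Q$-atoms determines this body.

Take first $\Delta_2:=\{\forall x\,(Q(x)\leftarrow x=0\wedge P(0))\}$. There is a syntactic cycle through $P[0]$ and $Q[0]$. Nevertheless we have a reduction partition: put the atoms $Q[n]$ with $n>0$ lowest, then the $P$-atoms, and then $Q[0]$.

Take instead $\Delta_2:=\{\forall x\,(Q(x)\leftarrow P(x))\}$. Changing a single atom still never affects the body of a $P$-atom. But now $P=Q=\mathbb N$ satisfies $\Delta_1\wedge\Delta_2$ and not $\Delta_1\cup\Delta_2$, so this is not a reduction partition.

### 2.2 A Preview of the Bounds

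Building an order from the bottom involves three nested fixpoints. Saying that a set of atoms determines a body is a $\Pi^1_1$ condition, hence a least fixpoint. A layer inside one module may support itself, which gives a greatest fixpoint. Stacking layers gives another least fixpoint.

The difficulty is to show that all three are needed. The sets that determine a body are closed under intersection. Thus a body cannot offer a choice between depending on one atom and depending on another, and so cannot directly simulate a disjunction. We let atoms stand for pairs of finite sets, and present infinite sets through their initial segments. The way one finite set is refilled from the other is borrowed from the breakpoint construction of Miyano and Hayashi [1984] for alternating automata.

## 3. Preliminaries

### 3.1 Preliminaries from ID-Logic

We work in $\mathfrak N=(\mathbb N,0,s)$. A *definition* $\Delta$ is a finite set of rules $\forall\bar x\,(P(\bar x)\leftarrow\varphi)$ with first-order bodies whose only function symbols are $0$ and $s$. The disjunction of the bodies for $P$ is written $\varphi_P$. Predicates occurring in heads are *defined*, and the others are *open*. Our upper bounds are unaffected if $\mathfrak N$ is expanded by finitely many arithmetical functions and relations.

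Let $A$ be the set of defined atoms $P[\bar n]$, coded as numbers. A *valuation* $(O,I,J)$ consists of an interpretation $O$ of the open predicates and sets $I,J\subseteq A$. The *value* of $P[\bar n]$ under it is the truth value of $\varphi_P[\bar n]$ when open predicates are read in $O$, positive occurrences of defined predicates in $I$, and negative occurrences in $J$.

For fixed $O$, let $ST_\Delta(J)$ be the least fixpoint of the operator that sends $I$ to the set of atoms with value true under $(O,I,J)$. The well-founded model is given by the least and greatest fixpoints of $ST_\Delta^2$ [Van Gelder 1993]. The definition is *total* if these coincide for every $O$. A structure extending $\mathfrak N$ satisfies $\Delta$ if, for its $O$, both fixpoints equal its set of true defined atoms.

A definition is *positive* if no defined predicate occurs negatively in a body. A positive definition is total, and its models are given by the ordinary least fixpoint of its rules [Denecker and Ternovska 2005, Section 7].

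A *split* $\sigma$ is a definition $\Delta$ with a partition into *modules* $\Delta_1,\dots,\Delta_n$, where all rules for one predicate lie in one module. We write $A(a)$ for the set of atoms defined in the same module as $a$. The split is *modular* if $\Delta$ and $\Delta_1\wedge\dots\wedge\Delta_n$ have the same models extending $\mathfrak N$.

A set $S\subseteq A$ *determines* $a$ if $a$ has the same value under $(O,I,J)$ and $(O,I',J')$ whenever $I\cap S=I'\cap S$ and $J\cap S=J'\cap S$. Let $D(S)$ be the set of atoms determined by $S$. The operator $D$ is monotone.

**Definition 3.1 (reduction order).** A *reduction order* of $\sigma$ is a reflexive and transitive relation $\preceq$ on $A$, with well-founded strict part, such that:

- (R1) each $a\in A$ is determined by $\{b\mid b\preceq a\}$;
- (R2) if $a\preceq b\preceq a$, then $a$ and $b$ are defined in the same module.

Its *height* is the least ordinal above the ranks of all atoms in the strict part. If $\sigma$ has a reduction order, $ht(\sigma)$ is the least height of one.

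A split is a reduction partition in $\mathfrak N$, in the sense of Denecker and Ternovska, exactly when it has a reduction order. The only difference is that their relations also cover open atoms. Restricting such a relation to $A$ gives a reduction order. Conversely, one adds all open atoms as a single lowest class.

**Theorem 3.2 (modularity; Denecker and Ternovska [2005], Section 6).** *A split that has a reduction order and whose modules are total is modular.*

### 3.2 Preliminaries from Fixpoint Arithmetic

Fixpoint arithmetic extends first-order arithmetic with relation variables and with least and greatest fixpoints, $\mu$ and $\nu$, of formulas positive in the bound variable. The class $\Sigma^\mu_0=\Pi^\mu_0$ consists of the first-order formulas. The class $\Sigma^\mu_{n+1}$ is the closure of $\Sigma^\mu_n\cup\Pi^\mu_n$ under $\wedge,\vee,\exists,\forall,\mu$, and capture-free substitution for relation variables that occur only positively. The class $\Pi^\mu_{n+1}$ is dual.

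A relation is $\Delta^\mu_n$ if it is both $\Sigma^\mu_n$ and $\Pi^\mu_n$. Tuples and simultaneous fixpoints are coded in the usual way. Hardness refers to many-one reductions.

We use four published facts. For the first three, see Lubarsky [1993] and Bradfield [1999], and see Arnold and Niwiński [2001] for the passage to a single simultaneous system. For the fourth, see Sacks [1990].

- **(F1)** Every $\Pi^\mu_3$ set reduces to a set $\nu X.\mu Y.\nu Z.\Phi(X,Y,Z)$, where the operator $\Phi$ is defined by a first-order arithmetical formula positive in $X,Y,Z$.
- **(F2)** Some $\Sigma^\mu_3$ set is not $\Pi^\mu_3$.
- **(F3)** There is a $\Sigma^\mu_2$ formula $Sat(x,R)$ such that, for every $R$, each set that is $\Sigma^\mu_2$ in the parameter $R$ reduces to $\{x\mid Sat(x,R)\}$. This is the usual universal formula, with a parameter.
- **(F4)** For every set $V$, the relations $\Pi^1_1$ in $V$ are $\Sigma^\mu_1$ in $V$, uniformly. A well-founded relation that is $\Sigma^1_1$ in $V$ has height below $\omega_1^V$, the least ordinal not recursive in $V$.

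We write $\omega_1^{CK}$ for $\omega_1^\emptyset$. Let $\delta$ be the least ordinal that exceeds the order types of all $\Delta^\mu_3$ well-orders of $\mathbb N$.

For a monotone operator $\Gamma$, put $\Gamma^\alpha=\Gamma(\Gamma^{<\alpha})$ and $\Gamma^{<\alpha}=\bigcup_{\beta<\alpha}\Gamma^\beta$. Let $|x|$ be the least $\alpha$ with $x\in\Gamma^\alpha$, or $\infty$ if there is none. The *closure ordinal* of $\Gamma$ is the least $\alpha$ such that $\Gamma^{<\alpha}$ is the least fixpoint. Write $x\le_\Gamma y$ if $|x|<\infty$ and $|x|\le|y|$, and write $x<_\Gamma y$ if $|x|<|y|$.

The next two lemmas are standard. The first is the stage comparison argument of Moschovakis [1974]. We include proofs to keep track of the levels.

**Lemma 3.3.** *Let $n\ge1$. Suppose that $x\in\Gamma(S)$ and $x\notin\Gamma(\mathbb N\setminus S)$ are expressed by $\Sigma^\mu_n$ formulas positive in $S$, possibly with parameters. Then $\le_\Gamma$ and $<_\Gamma$ are $\Sigma^\mu_n$ in these parameters.*

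*Proof.* Replacing $\Gamma(S)$ by $\Gamma(S)\cup S$ does not change the stages, so assume $\Gamma(\mathbb N)=\mathbb N$. For a binary relation $R$, define
$$x<_Ry\iff y\notin\Gamma(\{y'\mid\neg R(x,y')\}),\qquad R^*(x,y)\iff x\in\Gamma(\{x'\mid x'<_Ry\}).$$
Both formulas are $\Sigma^\mu_n$ and positive in $R$.

If $R$ is $\le_\Gamma$, then $\{y'\mid\neg R(x,y')\}$ is $\Gamma^{<|x|}$ when $|x|<\infty$, and $\mathbb N$ otherwise. Hence $<_R$ is $<_\Gamma$, and $R^*=R$.

Now let $R=R^*$ be arbitrary. We show by induction on $|x|$ that $x\le_\Gamma y$ implies $R(x,y)$. If $|x'|<|x|$, the induction hypothesis gives $\{y'\mid\neg R(x',y')\}\subseteq\Gamma^{<|x'|}$. Since $y\notin\Gamma^{|x'|}$, we get $x'<_Ry$. Thus $\Gamma^{<|x|}\subseteq\{x'\mid x'<_Ry\}$, and $R^*(x,y)$ follows. So $\le_\Gamma$ is the least fixpoint of $R\mapsto R^*$, which proves the lemma. ∎

**Lemma 3.4.** *Let $\lhd$ be a $\Delta^\mu_3$ strict well-order of $\mathbb N$. Let $\theta(m,x,R)$ be in $\Sigma^\mu_2\cup\Pi^\mu_2$, where $R$ may occur with either sign. The relation $H$ defined by the recursion*
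$$H(m,x)\iff\theta\bigl(m,x,\{(k,y)\in H\mid k\lhd m\}\bigr)$$
*is $\Delta^\mu_3$.*

*Proof.* Write $\theta$ as $\theta_1(m,x,R,\neg R)$ and $\neg\theta$ as $\theta_0(m,x,R,\neg R)$, where each $\theta_j$ is $\Sigma^\mu_3$ and positive in its last two arguments. Consider, for $j=0,1$, the equations
$$H_j(m,x)\iff\theta_j\bigl(m,x,\{(k,y)\mid k\lhd m\wedge H_1(k,y)\},\{(k,y)\mid\neg(k\lhd m)\vee H_0(k,y)\}\bigr).$$
They form a positive $\Sigma^\mu_3$ system. By induction along $\lhd$, in every solution $H_1$ is $H$ and $H_0$ is its complement. Taking the least solution shows that both are $\Sigma^\mu_3$. ∎

## 4. The Canonical Reduction Order

**Theorem 4.1 (upper bound).** *The set of splits that have a reduction order is $\Sigma^\mu_3$. Each such split $\sigma$ has a $\Delta^\mu_3$ reduction order of least height, and $ht(\sigma)<\delta$.*

The order is obtained by iterating the monotone operator
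$$\Lambda(S):=\nu C.\{a\in A\mid a\in D(S\cup(C\cap A(a)))\}.$$
In each module, this operator finds the largest set of atoms that is determined by itself together with $S$. In this section, $|a|$ refers to the stages of $\Lambda$.

**Lemma 4.2.**

*(a) In any reduction order, an atom of rank $\alpha$ belongs to $\Lambda^\alpha$.*

*(b) Suppose the least fixpoint of $\Lambda$ is $A$. Put $b\preceq a$ if $|b|<|a|$, or if $|b|=|a|$ and $b\in A(a)$. Then $\preceq$ is a reduction order in which each atom $a$ has rank at most $|a|$.*

*Consequently, $\sigma$ has a reduction order of height at most $\beta$ iff $\Lambda^{<\beta}=A$.*

*Proof.* (a) We use induction on $\alpha$. Let $a$ have rank $\alpha$, and let $C=\{b\mid b\preceq a\preceq b\}$. By (R2), $C$ lies in one module. An atom below $b\in C$ either is in $C$ or has smaller rank, and in the latter case it is in $\Lambda^{<\alpha}$. By (R1), $b\in D(\Lambda^{<\alpha}\cup(C\cap A(b)))$. So $C$ is contained in the greatest fixpoint $\Lambda(\Lambda^{<\alpha})$.

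(b) The relation is reflexive and transitive, and satisfies (R2). Its strict part is $|b|<|a|$, which gives well-foundedness and the bound on ranks. If $|a|=\alpha$, the fixpoint equation for $\Lambda^\alpha$ says that $a$ is determined by $\Lambda^{<\alpha}\cup(\Lambda^\alpha\cap A(a))$. Every atom of this set is $\preceq a$, so (R1) holds. ∎

Call $E\subseteq A$ a *conflict* for $a$ if there are valuations $(O,I,J)$ and $(O,I',J')$ that give $a$ different values and such that $E$ is the set of atoms at which $(I,J)$ and $(I',J')$ differ. Then $S$ determines $a$ iff $S$ meets every conflict for $a$.

**Lemma 4.3.** *The relation $a\in D(S)$ is expressed, uniformly in $\sigma$, by a $\Sigma^\mu_1$ formula positive in $S$.*

*Proof.* Being a conflict for $a$ is a $\Sigma^1_1$ property of $E$, uniformly in $\sigma$ and $a$. Kleene's normal form therefore gives a uniformly recursive tree $T$ on $\{0,1\}\times\mathbb N$ such that the first coordinates of its infinite paths are the characteristic functions of the conflicts.

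Say that a finite sequence $t$ *meets* $S$ if its first coordinate has a 1 at some position in $S$. Then $S$ determines $a$ iff every infinite path of $T$ has an initial segment that meets $S$. This holds iff the empty sequence belongs to
$$\mu R.\{t\mid t\notin T\ \vee\ t\text{ meets }S\ \vee\ \forall c\,(t^\frown c\in R)\}.\qquad∎$$

*Proof (of Theorem 4.1).* By Lemma 4.3, the relation $a\in\Lambda(S)$ is $\Pi^\mu_2$ and positive in $S$, uniformly in $\sigma$. By Lemma 4.2, $\sigma$ has a reduction order iff $A\subseteq\mu S.\Lambda(S)$. This is a $\Sigma^\mu_3$ condition.

Suppose it holds. By Lemma 3.3, $\le_\Lambda$ and $<_\Lambda$ are $\Sigma^\mu_3$. On $A$, the negation of $a\le_\Lambda b$ is $b<_\Lambda a$, so both relations are $\Delta^\mu_3$ there. Hence the order of Lemma 4.2(b) is $\Delta^\mu_3$, and it has least height by Lemma 4.2(a).

Finally, order $A$ by stage, break ties numerically, and append the remaining numbers. This gives a $\Delta^\mu_3$ well-order of $\mathbb N$ of type at least $ht(\sigma)$. ∎

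## 5. The Lower Bound

### 5.1 A Family on Which the Modularity Theorem Is Exact

For a sentence $\gamma$ that contains only open symbols, consider the split
$$
\Delta_1:=\left\{\begin{array}{l}
\forall x\,\bigl(P(x)\leftarrow\gamma\wedge\exists y\,(B(x,y)\wedge Q(y))\bigr),\\
\forall x\,\bigl(P(x)\leftarrow\gamma\wedge\forall m\,\exists y\,(M(x,m,y)\wedge P(y))\bigr)
\end{array}\right\},\qquad
\Delta_2:=\{\forall x\,(Q(x)\leftarrow P(x))\}.\tag{1}
$$
Here $B$ and $M$ are open. The definition and both modules are positive, hence total. If $\gamma$ is a $\forall\exists$ sentence, then $\varphi_P$ is equivalent to a $\forall\exists$ formula.

**Theorem 5.1 (exactness).** *For every $\Sigma^\mu_3$ set $W$, there is a recursive map from numbers $e$ to $\forall\exists$ sentences $\gamma_e$ with the following property. If $\sigma_e$ is the split (1) with $\gamma=\gamma_e$, then these are equivalent:*

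*(a) $e\in W$;*

*(b) $\sigma_e$ has a reduction order;*

*(c) $\sigma_e$ is modular.*

We record two consequences before the proof. The first uses Theorem 4.1.

**Corollary 5.2 (completeness).** *Being a reduction partition in $\mathfrak N$ is $\Sigma^\mu_3$-complete, already for splits of the form (1).*

**Corollary 5.3.** *Let $\mathcal C$ be a set of modular splits that contains every split satisfying the hypothesis of Theorem 3.2. Then $\mathcal C$ is $\Sigma^\mu_3$-hard. In particular, it is not $\Pi^\mu_3$.*

*Proof.* By Theorem 5.1, $e\in W$ iff $\sigma_e\in\mathcal C$. The last claim follows from (F2). ∎

We turn to the construction. By (F1), we may assume that $W=\mathbb N\setminus U$, where
$$\Theta(X,Y)=\nu Z.\Phi(X,Y,Z),\qquad\Psi(X)=\mu Y.\Theta(X,Y),\qquad U=\nu X.\Psi(X).$$

A *state* is a pair $p=(F,G)$ of finite sets of numbers. We identify states with numbers by a recursive bijection. Take three binary open predicates, and let $X_p,Y_p,Z_p$ be their sections at $p$. Call $p=(F,G)$ *certified* if
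$$\emptyset\ne G\subseteq Z_p\subseteq\Phi(X_p,Y_p,Z_p).$$
For $n\in\mathbb N$, put
$$p\langle n\rangle:=\bigl(F\cup(X_p\cap[0,n)),\ Y_p\cap[0,n)\bigr).$$
The intended meanings of $B$ and $M$ are as follows:

- $B(p,q)$ holds iff $p=(F,\emptyset)$ and $q=(\emptyset,F\cup\{e\})$ for some $F$;
- $M(p,m,q)$ holds iff $p$ is certified and $q=p\langle n\rangle$ for some $n\ge m$.

Both relations are arithmetical in the three binary predicates.

**Lemma 5.4.** *From $e$ one can compute a $\forall\exists$ sentence $\gamma_e$, with additional open predicates, that has the following property. Each interpretation of the three binary predicates has exactly one expansion satisfying $\gamma_e$ in $\mathfrak N$, and in this expansion $B$ and $M$ have their intended meanings.*

*Proof.* Introduce predicates for the graphs of addition and multiplication, together with their recursion equations. An example is
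$$Add(x,s(y),z)\leftrightarrow\exists u\,(Add(x,y,u)\wedge z=s(u)).$$
Express $B$ and $M$ by formulas that use these graphs. Introduce a predicate for each subformula, taking $B$ and $M$ for the two whole formulas. Add an equivalence that defines each new predicate from those of the immediate subformulas, or from the subformula itself if it is atomic.

Each equivalence contains at most one quantifier, so its universal closure is equivalent to a $\forall\exists$ sentence. Let $\gamma_e$ be the conjunction, in prenex form. In $\mathfrak N$, the equivalences fix the new predicates one after another. ∎

If $O$ falsifies $\gamma_e$, the body of every $P$-atom is false. If $O$ satisfies $\gamma_e$, the body of $P[p]$, for $p=(F,G)$, amounts to
$$
\begin{cases}
Q[(\emptyset,F\cup\{e\})]&\text{if }G=\emptyset,\\
P[p\langle n\rangle]\text{ for infinitely many }n&\text{if }p\text{ is certified},\\
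\text{false}&\text{otherwise.}
\end{cases}\tag{2}
$$

**Lemma 5.5.** *If $e\notin U$, then $\sigma_e$ has a reduction order.*

*Proof.* Approximate $U$ from above by $U^\alpha=\Psi(U^{<\alpha})$, where $U^{<\alpha}=\bigcap_{\beta<\alpha}U^\beta$ and $U^{<0}=\mathbb N$. Choose $\varepsilon$ with $e\notin U^\varepsilon$. Put
$$K_\alpha:=\{(F,G)\mid F\not\subseteq U^{<\alpha}\text{ or }G\not\subseteq U^\alpha\}.$$
Let $r(p)$ be the least $\alpha\le\varepsilon$ with $p\in K_\alpha$, and let $r(p)=\varepsilon+1$ if there is none.

Give $P[p]$ the level $(r(p),0)$ and $Q[p]$ the level $(r(p),1)$. Order the atoms by comparing levels lexicographically. This order is well-founded and satisfies (R2). Condition (R1) holds for $Q[p]$, because its body is $P[p]$.

It remains to check (R1) for $P[p]$. Let $p=(F,G)$ and $\alpha=r(p)$, and fix $O$. We may assume that $O$ satisfies $\gamma_e$ and that one of the first two cases of (2) applies, since otherwise the body is constantly false.

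*Case 1: $G=\emptyset$.* Let $q=(\emptyset,F\cup\{e\})$. If $\alpha=\varepsilon+1$, then $r(q)<\alpha$ because $q\in K_\varepsilon$. If $\alpha\le\varepsilon$, then $F\not\subseteq U^{<\alpha}$. Hence $F\not\subseteq U^\beta$ for some $\beta<\alpha$, and $q\in K_\beta$. In both cases $Q[q]$ lies below $P[p]$.

*Case 2: $p$ is certified.* Changing finitely many terms of a sequence does not affect whether infinitely many terms are true. So it suffices to show that $r(p\langle n\rangle)\le\alpha$ for all sufficiently large $n$. This is immediate if $\alpha=\varepsilon+1$. Assume therefore that $\alpha\le\varepsilon$, so that $p\in K_\alpha$.

If $F\not\subseteq U^{<\alpha}$, then every $p\langle n\rangle$ is in $K_\alpha$. Otherwise $G\not\subseteq U^\alpha$. Suppose that both $X_p\subseteq U^{<\alpha}$ and $Y_p\subseteq U^\alpha$. Certification and monotonicity give $Z_p\subseteq\Phi(U^{<\alpha},U^\alpha,Z_p)$. Hence
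$$G\subseteq Z_p\subseteq\Theta(U^{<\alpha},U^\alpha)=U^\alpha,$$
where the equality holds because $U^\alpha=\mu Y.\Theta(U^{<\alpha},Y)$. This is a contradiction.

So some number $k$ lies in $X_p\setminus U^{<\alpha}$ or in $Y_p\setminus U^\alpha$. Then $p\langle n\rangle\in K_\alpha$ for every $n>k$. ∎

In Case 2, the bound $k$ depends on $O$, but the order does not.

**Lemma 5.6.** *If $e\in U$, then $\sigma_e$ is not modular.*

*Proof.* Put $Y^\alpha=\Theta(U,Y^{<\alpha})$, where $Y^{<\alpha}=\bigcup_{\beta<\alpha}Y^\beta$. These sets increase to $\Psi(U)=U$. For a nonempty finite $G\subseteq U$, let $\rho(G)$ be the least $\alpha$ with $G\subseteq Y^\alpha$.

For $p=(F,G)$ with $\emptyset\ne G\subseteq U$, choose
$$X_p=U,\qquad Y_p=Y^{<\rho(G)},\qquad Z_p=Y^{\rho(G)}.$$
Then $Z_p=\Phi(X_p,Y_p,Z_p)$, so $p$ is certified. For all other states, let the three sections be empty. These states are not certified. Let $O$ be the expansion that satisfies $\gamma_e$.

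Interpret both $P$ and $Q$ by
$$L:=\{(F,G)\mid F\cup G\subseteq U\}.$$
The resulting structure satisfies $\Delta_2$. To see that it satisfies $\Delta_1$, we fix $Q=L$ and show that $L$ is the least set closed under (2).

First, $L$ is closed. Suppose that the body of $P[(F,G)]$ is true when $P=L$. If $G=\emptyset$, then $F\cup\{e\}\subseteq U$. If the state is certified, then $G\subseteq U$, and $F$ is contained in the first component of a state in $L$. In both cases $(F,G)\in L$.

Second, let $L'$ be any closed set. Each $(F,\emptyset)\in L$ belongs to $L'$, because $e\in U$ gives $(\emptyset,F\cup\{e\})\in L$. For $p=(F,G)\in L$ with $G\ne\emptyset$, we use induction on $\rho(G)$, simultaneously for all $F$. Every $p\langle n\rangle$ lies in $L$. Its second component is a finite subset of $Y^{<\rho(G)}$, so it is empty or has smaller $\rho$. Hence every $p\langle n\rangle$ lies in $L'$, and so does $p$.

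We have obtained a model of $\Delta_1\wedge\Delta_2$ in which $P[(\emptyset,\emptyset)]$ is true. On the other hand, all bodies in (1) are false when $P=Q=\emptyset$. So $P$ is empty in every model of $\Delta_1\cup\Delta_2$. ∎

*Proof (of Theorem 5.1).* Lemma 5.5 shows that (a) implies (b). Theorem 3.2 shows that (b) implies (c). Lemma 5.6 shows that (c) implies (a). ∎

### 5.2 Definitions without Open Predicates

The hardness of reduction partitions does not come from leaving predicates uninterpreted. Call a split *vacuous* if it has the following properties:

- it has two modules, $\forall\exists$ bodies, and no open predicates;
- its definition is positive;
- the definition and the conjunction of the modules each have exactly one model extending $\mathfrak N$, in which all predicates are empty.

**Theorem 5.7.** *For every $\Sigma^\mu_3$ set $W$, there is a recursive family of vacuous splits $\sigma'_e$ such that $\sigma'_e$ has a reduction order iff $e\in W$.*

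*Proof.* Replace each open predicate $R$ of $\sigma_e$ by two predicates $R^+$ and $R^-$. Put $\varphi_P$ in negation normal form. Obtain $\varphi^\circ$ from it by replacing the literals $R(\bar t)$ by $R^+(\bar t)$ and the literals $\neg R(\bar t)$ by $R^-(\bar t)$. Define
$$\iota:=\bigvee_R\exists\bar x\,(R^+(\bar x)\wedge R^-(\bar x)),\qquad\kappa:=\bigwedge_R\forall\bar x\,(R^+(\bar x)\vee R^-(\bar x)).$$
The first module of $\sigma'_e$ has the single rule $\forall x\,(P(x)\leftarrow\iota\vee(\kappa\wedge\varphi^\circ))$, with its body put in $\forall\exists$ form. The second module consists of $\Delta_2$ and the rules $\forall\bar x\,(R^\pm(\bar x)\leftarrow\mathbf f)$.

In a model of the definition, or of both modules, all $R^\pm$ are empty. Then $\iota$ and $\kappa$ are false, so $P$ and $Q$ are empty. Thus $\sigma'_e$ is vacuous.

Now consider an arbitrary valuation. If some pair $R^+,R^-$ overlaps, the body of $P[p]$ is true. If no pair overlaps but some pair is not complementary, the body is false. If all pairs are complementary, the body has the value it has in $\sigma_e$ when each $R$ is read as $R^+$.

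Hence a set $S$ of $P$- and $Q$-atoms determines $P[p]$ in $\sigma_e$ iff $S$ together with all $R^\pm$-atoms determines it in $\sigma'_e$. A reduction order of $\sigma'_e$ therefore restricts to one of $\sigma_e$. Conversely, a reduction order of $\sigma_e$ extends to one of $\sigma'_e$ by adding the $R^\pm$-atoms as a lowest class. Theorem 5.1 completes the proof. ∎

## 6. Heights of Reduction Orders

Theorem 4.1 bounds the necessary heights by $\delta$. This bound is optimal, even for definitions whose meaning is trivial.

**Theorem 6.1 (heights).** *For every $\alpha<\delta$, there is a vacuous split $\sigma$ that has a reduction order and satisfies $\alpha<ht(\sigma)<\delta$.*

*Proof.* Let $\lhd$ be a $\Delta^\mu_3$ well-order of $\mathbb N$ of type $\beta\ge\alpha$. By (F2), choose a $\Sigma^\mu_3$ set $W$ that is not $\Pi^\mu_3$. Let $\sigma'_e$ be the family of Theorem 5.7, with sets of atoms $A_e$ and operators $\Lambda_e$.

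Suppose that $ht(\sigma'_e)\le\beta$ for every $e\in W$. Define by recursion
$$H(m,(e,a))\iff a\in\Lambda_e\bigl(\{b\mid\exists k\lhd m\ H(k,(e,b))\}\bigr).$$
This says that $a\in\Lambda_e^\xi$, where $\xi$ is the position of $m$ in $\lhd$. The operators $\Lambda_e$ are uniformly $\Pi^\mu_2$, so $H$ is $\Delta^\mu_3$ by Lemma 3.4. By Lemma 4.2 and our supposition,
$$e\in W\iff\forall a\in A_e\ \exists m\ H(m,(e,a)).$$
Thus $W$ is $\Delta^\mu_3$, a contradiction. Hence $ht(\sigma'_e)>\beta$ for some $e\in W$, and Theorem 4.1 gives the upper bound. ∎

We now compare these orders with what definitions can construct. The *ID-generated* relations form the least class of relations on $\mathbb N$ with the following closure property. If all open predicates of a definition $\Delta$ are interpreted by relations in the class, then the values of its defined predicates in the least and greatest fixpoints of $ST^2_\Delta$ are in the class. Totality is not required. This notion covers finite sequences of definitions. It does not cover implicit definability by arbitrary theories.

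**Theorem 6.2.** *There is a vacuous split $\sigma$ that has a reduction order and has the following properties.*

*(a) No reduction order of $\sigma$ is ID-generated, or even hyperarithmetical in an ID-generated relation.*

*(b) The ordinal $ht(\sigma)$ exceeds the closure ordinal of $ST^2_\Delta$ for every definition $\Delta$ and every ID-generated interpretation of its open predicates.*

*Proof.* Define $V$ by the recursion
$$V(m,x)\iff Sat(x,V_{<m}),\qquad V_{<m}:=\{(k,y)\in V\mid k<m\}.$$
By Lemma 3.4, $V$ is $\Delta^\mu_3$. By (F3), every relation that is $\Sigma^\mu_2$ or $\Pi^\mu_2$ in $V_{<m}$ is recursive in $V_{<m+1}$.

Suppose that the open predicates of $\Delta$ are interpreted by relations recursive in $V_{<m}$. Then $x\in ST_\Delta(J)$ has the form $\theta(x,\mathbb N\setminus J)$, where $\theta$ is $\Sigma^\mu_1$ in $V_{<m}$ and positive in its second argument. So
$$x\in ST^2_\Delta(I)\iff\theta\bigl(x,\{y\mid\neg\theta(y,\mathbb N\setminus I)\}\bigr).$$
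This is a substitution of a $\Pi^\mu_1$ formula into a $\Sigma^\mu_1$ formula, so it is both $\Sigma^\mu_2$ and $\Pi^\mu_2$ in $V_{<m}$. The least fixpoint of $ST^2_\Delta$ is therefore $\Sigma^\mu_2$ in $V_{<m}$, and the greatest is $\Pi^\mu_2$. By induction, every ID-generated relation is recursive in some $V_{<m}$.

Moreover, Lemma 3.3 with $n=2$ shows that the stage comparison relations of $ST^2_\Delta$ are recursive in $V$. Its closure ordinal is thus below $\omega_1^V$.

Next, $\omega_1^V<\delta$. Indeed, the indices of well-orders recursive in $V$ form a set that is $\Pi^1_1$ in $V$. By (F4) and closure under substitution, this set is $\Delta^\mu_3$. Concatenate these well-orders in the order of their indices, and append the unused numbers. The result is a $\Delta^\mu_3$ well-order of $\mathbb N$ of type at least $\omega_1^V$.

By Theorem 6.1, some vacuous split $\sigma$ has $ht(\sigma)>\omega_1^V$. This proves (b). By (F4), every reduction order that is hyperarithmetical in $V$ has height below $\omega_1^V$. This proves (a). ∎

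## 7. Some Simpler Types of Bodies

Call a split *shallow* if each $\varphi_P$ is a Boolean combination of formulas $\exists\bar y\,\psi$ in which no defined predicate occurs in the scope of a quantifier of $\psi$. This covers all Boolean combinations of existential formulas, and in particular normal logic programs. For these splits, the complexity falls back to that of local stratification.

**Theorem 7.1 (shallow splits).** *Among shallow splits, having a reduction order is $\Pi^1_1$-complete. For those that have one, $ht(\sigma)<\omega_1^{CK}$, and this bound is optimal.*

The reason is that shallow bodies have least determining sets. Let $E(a)$ be the set of atoms $b$ such that $\{b\}$ is a conflict for $a$. Every set that determines $a$ contains $E(a)$.

**Lemma 7.2.** *In a shallow split, $E(a)$ determines $a$.*

*Proof.* Fix $(O,I,J)$. Let $\Omega$ be the space of pairs $(I',J')$ that agree with $(I,J)$ on $E(a)$, with the product topology. Changing one atom outside $E(a)$ never changes the value of $a$, and so neither does changing finitely many. Hence each value that $a$ takes on $\Omega$ is taken on a dense subset.

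By shallowness, the set on which the value is true is a finite Boolean combination of open sets. Its boundary is therefore nowhere dense, so the value is constant on some nonempty open set. It follows that only one value is taken on $\Omega$. ∎

The path condition in the following proof is analogous to the infinite separability of Harrison and Lifschitz [2016].

*Proof (of Theorem 7.1).* Put $b\lhd a$ if there is a sequence $a=a_0,\dots,a_k=b$, with $a_{j+1}\in E(a_j)$ for all $j<k$, that does not stay in one module. This relation is $\Sigma^1_1$, uniformly in the split. By (R1) and (R2), it is contained in the strict part of every reduction order.

Conversely, suppose that $\lhd$ is well-founded, with rank function $\rho$. If $b\in E(a)$, then $c\lhd b$ implies $c\lhd a$, so $\rho(b)\le\rho(a)$. The inequality is strict if $b\notin A(a)$. Put $b\preceq a$ if $\rho(b)<\rho(a)$, or if $\rho(b)=\rho(a)$ and $b\in A(a)$. By Lemma 7.2, this is a reduction order.

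Thus a reduction order exists iff $\lhd$ is well-founded, which is a $\Pi^1_1$ condition. The bound on heights follows from (F4).

For hardness, delete the second rule of $\Delta_1$ in (1). As in Lemma 5.4, let $\gamma$ say that $B(x,y)$ holds iff $y$ is a child of $x$ in a given recursive tree. The split is shallow. The set $E(P[x])$ consists of the atoms $Q[y]$ for children $y$ of $x$, and $E(Q[x])=\{P[x]\}$. So a reduction order exists iff the tree is well-founded, and its height is then at least the rank of the tree. Well-foundedness of recursive trees is $\Pi^1_1$-complete, and their ranks are cofinal in $\omega_1^{CK}$. ∎

## 8. Conclusion

In the natural numbers, being a reduction partition is $\Sigma^\mu_3$-complete, and the least heights of the witnessing orders have supremum $\delta$. For shallow splits, these become $\Pi^1_1$ and $\omega_1^{CK}$. The whole difference is caused by the second rule in (1), whose body asks for infinitely many true atoms and so has no least dependency relation.

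On the family (1) that we constructed, the hypothesis of the Modularity theorem is also necessary. A more general modularity criterion for $\mathfrak N$ must therefore be at least as hard. Moreover, the order that justifies a split can be longer than every well-founded induction over ID-generated relations, even when the definition being split has only the empty model.

## References

Arnold, A. and Niwiński, D. 2001. *Rudiments of μ-Calculus*. North-Holland.

Blair, H. A., Marek, V. W., and Schlipf, J. S. 1995. The expressiveness of locally stratified programs. *Annals of Mathematics and Artificial Intelligence 15*, 209–229.

Bradfield, J. C. 1999. Fixpoint alternation: arithmetic, transition systems, and the binary tree. *RAIRO Theoretical Informatics and Applications 33*, 341–356.

Cholak, P. and Blair, H. A. 1994. The complexity of local stratification. *Fundamenta Informaticae 21*, 333–344.

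Denecker, M., Bogaerts, B., and Vennekens, J. 2017. A logical study of some common principles of inductive definition and its implications for knowledge representation. arXiv:1702.04551.

Denecker, M. and Ternovska, E. 2005. A logic for non-monotone inductive definitions. arXiv:cs/0501025. Journal version in *ACM Transactions on Computational Logic 9*, 2008. Section numbers refer to the arXiv version.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. *Theory and Practice of Logic Programming 16*, 771–786.

Leitgeb, H. 2005. What truth depends on. *Journal of Philosophical Logic 34*, 155–192.

Lubarsky, R. S. 1993. μ-definable sets of integers. *Journal of Symbolic Logic 58*, 291–313.

Miyano, S. and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theoretical Computer Science 32*, 321–330.

Moschovakis, Y. N. 1974. *Elementary Induction on Abstract Structures*. North-Holland.

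Przymusinski, T. C. 1988. On the declarative semantics of deductive databases and logic programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 193–216.

Sacks, G. E. 1990. *Higher Recursion Theory*. Springer.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences 47*, 185–221.

Vennekens, J., Gilis, D., and Denecker, M. 2006. Splitting an operator: algebraic modularity results for logics with fixpoint semantics. *ACM Transactions on Computational Logic 7*, 765–797.
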